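\documentclass[10pt]{article}
\usepackage[a4paper,left=2.5cm,right=2.5cm,top=2cm,bottom=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\V}{\ve{V}}
\newcommand{\W}{\ve{W}}
\newcommand{\HH}{\ve{H}}
\newcommand{\U}{\ve{U}}
\newcommand{\hh}{\ve{h}}
\newcommand{\vv}{\ve{v}}
\newcommand{\uu}{\ve{u}}
\newcommand{\Lam}{\boldsymbol{\Lambda}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The heuristic algorithm for nonnegative matrix factorization with the $\beta$-divergence is convergent exactly when $0\le\beta\le2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when the standard (``heuristic'') multiplicative algorithm for nonnegative matrix factorization (NMF) with the $\beta$-divergence converges. F\'evotte and Idier established that it is monotone for $\beta\in[0,2]$. We first show that in this range, for all positive data and initializations, the whole sequence of iterates converges to a Karush-Kuhn-Tucker (KKT) point, once the scales of the two factors are balanced. The proof also covers the majorization-minimization algorithm for $\beta\ge0$ and the majorization-equalization algorithm for $0\le\beta<1$. We then show that the range $[0,2]$ is exact. For every other value of $\beta$ there is an open set of positive data and initializations on which the heuristic algorithm oscillates forever: the criterion has no limit and no cluster point is a KKT point. This includes $2<\beta\le3$, where the oscillations come from a long attracting cycle rather than from a local instability. The results hold both when the dictionary is fixed and when the two factors are updated in turn.
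\end{abstract}

\noindent{\small\textbf{Keywords:} Nonnegative matrix factorization (NMF), $\beta$-divergence, multiplicative algorithms, convergence of iterates, periodic orbits.}

\section{Introduction}\label{sec:intro}

Let $\V$ be an $F\times N$ data matrix. NMF with the $\beta$-divergence looks for nonnegative matrices $\W$ and $\HH$, of sizes $F\times K$ and $K\times N$, that minimize
\begin{equation}\label{eq:crit}
D(\V|\W\HH)=\sum_{f,n}d_\beta\big(v_{fn}\,|\,[\W\HH]_{fn}\big).
\end{equation}
The values $\beta=2,1,0$ give the least squares, Kullback-Leibler (KL) and Itakura-Saito (IS) criteria. The usual algorithm \citep{lee01,cic06,fev09} alternates the updates
\begin{equation}\label{eq:heur}
\W\leftarrow\W.\frac{[(\W\HH)^{.(\beta-2)}.\V]\,\HH^T}{(\W\HH)^{.(\beta-1)}\,\HH^T},
\qquad
\HH\leftarrow\HH.\frac{\W^T[(\W\HH)^{.(\beta-2)}.\V]}{\W^T(\W\HH)^{.(\beta-1)}},
\end{equation}
in which dots and fraction bars denote entrywise operations. Like \citet{fev11}, we call it the \emph{heuristic} algorithm.

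Theorem~2 of \citet{fev11} states that these updates never increase the criterion when $0<\beta<1$. With the results of \citet{cao99} for $\beta=0$ and of \citet{kom07} for $1\le\beta\le2$, this gives monotonicity on $[0,2]$. F\'evotte and Idier observed monotonicity in simulations for other values of $\beta$ as well. They asked whether it holds in general, and whether the iterates converge to a stationary point.

For fixed $\W$, convergence is classical in the convex KL and least squares cases \citep{var85,depi93}. When both factors vary, the published guarantees that we know of are local or concern modified algorithms. \citet{bad10} analyze the stability of local minima. \citet{lin07} alters the updates for $\beta=2$. \citet{tak18} and \citet{hien24} keep the factors above a positive floor, and \citet{zhao18} add $\ell_1$ penalties with positive weights. The last four works address the stationarity of cluster points.

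This paper proves the following characterization.
\begin{quote}
\emph{The heuristic algorithm converges to a KKT point, for all positive data and all positive initializations, if and only if $0\le\beta\le2$. This is true with $\W$ fixed and, after balancing the factors, with $\W$ and $\HH$ updated in turn.}
\end{quote}
The ``if'' part replaces monotonicity by convergence of the whole sequence. It includes the IS case, in which the heuristic update does not decrease the auxiliary function of \citet{fev11} at all. The ``only if'' part is much stronger than a failure of monotonicity, since an algorithm may increase its criterion on occasion and still converge. We construct oscillations that never die out and that persist when the data and the initialization are perturbed. The difficult range is $2<\beta\le3$. There, with $\W$ fixed, every nondegenerate interior local minimum attracts the iterates, and a global construction is needed.

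Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:conv} proves convergence (Theorem~\ref{th:conv}). Section~\ref{sec:osc} constructs oscillations with a fixed dictionary (Theorem~\ref{th:reg}), and Section~\ref{sec:alt} transfers them to the alternating algorithm (Theorem~\ref{th:alt}). Section~\ref{sec:conc} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Definition of the $\beta$-divergence}

For $x,y>0$ and $\beta\notin\{0,1\}$, let
\[
d_\beta(x|y)=\frac{x^\beta}{\beta(\beta-1)}+\frac{y^\beta}{\beta}-\frac{x\,y^{\beta-1}}{\beta-1},
\]
and define $d_0$ and $d_1$ by continuity in $\beta$. We write $\phi_\nu(s)=(s^\nu-1)/\nu$, with $\phi_0=\log$. Then
\begin{equation}\label{eq:ident}
d_\beta(x|y)-d_\beta(x|sy)=x\,y^{\beta-1}\phi_{\beta-1}(s)-y^\beta\phi_\beta(s),
\end{equation}
and in particular $d_\beta(r|1)=r\phi_{\beta-1}(r)-\phi_\beta(r)$.

\subsection{Task}

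\paragraph{Optimization problems} In the \emph{factorization problem} the variable is $\theta=(\W,\HH)$ and the criterion $C(\theta)$ is \eqref{eq:crit}. An iteration consists of two \emph{steps}: an update of $\W$, then an update of $\HH$. In the \emph{regression problem}, $\W$ is a fixed nonnegative matrix with no zero row or column, $N=1$, $\theta=\hh$ and $C(\hh)=D(\vv|\W\hh)$. An iteration is then a single step. The data and the initial value of $\theta$ always have positive entries.

\paragraph{Algorithms} Write $\nabla_jC=\nabla_j^+-\nabla_j^-$ for the derivative with respect to a coefficient $\theta_j$, where $\nabla_j^-$ and $\nabla_j^+$ are the corresponding numerator and denominator in \eqref{eq:heur}. Let $r_j=\nabla_j^-/\nabla_j^+$. A step multiplies each coefficient of the updated factor by a number $\rho_j$. \citet{fev11} study three choices.
\begin{itemize}
\item Heuristic: $\rho_j=r_j$.
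\item Majorization-minimization (MM), also due to \citet{nak10}: $\rho_j=r_j^{\gamma}$, where $\gamma=1/(2-\beta)$ for $\beta<1$, $\gamma=1$ for $1\le\beta\le2$, and $\gamma=1/(\beta-1)$ for $\beta>2$.
\item Majorization-equalization (ME), considered here for $\beta<1$: $\rho_j$ is the zero other than $1$ of $\psi_{r_j}$, where $\psi_r(\rho)=r\phi_{\beta-1}(\rho)-\rho+1$. If $r_j=1$, then $\rho_j=1$.
\end{itemize}
For $\beta<1$, the function $\psi_r$ is strictly concave, tends to $-\infty$ at both ends of $(0,\infty)$, and is maximal at $r^\gamma$. Hence, for all three algorithms,
\begin{equation}\label{eq:between}
r_j^\gamma\ \text{ lies between $1$ and $\rho_j$}.
\end{equation}
Moreover $\psi_r(r)=(1-\beta+\beta r-r^\beta)/(1-\beta)\ge0$ for $0\le\beta<1$. This is the inequality behind Theorem~2 of \citet{fev11}.

\paragraph{KKT conditions and convergence} A point $\theta\ge0$ is a KKT point if $\nabla_jC(\theta)\ge0$ and $\theta_j\nabla_jC(\theta)=0$ for all $j$. A \emph{rescaling} multiplies each column of $\W$ by a positive number and divides the matching row of $\HH$ by the same number. It preserves $C$, the ratios $r_j$ and the KKT conditions, and it commutes with the updates. A positive pair has a unique \emph{balanced} rescaling, in which column $k$ of $\W$ and row $k$ of $\HH$ have the same sum for every $k$. In the factorization problem, statements about limits and cluster points of the iterates refer to the balanced iterates.

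\section{Convergence of the algorithms}\label{sec:conv}

Throughout this section we fix one run of an algorithm, in one of the following situations:
\begin{itemize}
\item[(a)] heuristic algorithm with $0\le\beta\le2$, for either problem;
\item[(b)] MM with $\beta\ge0$, or ME with $0\le\beta<1$, for either problem;
\item[(c)] MM or ME with $\beta<0$, for the regression problem.
\end{itemize}
All these runs are monotone \citep[Section~4]{fev11}. The symbol $\lesssim$ denotes an inequality up to a constant factor that may depend on the run, but not on the step.

\subsection{A descent inequality}

Let
\[
\hat v_{fn}=[\W\HH]_{fn},\qquad c_{fkn}=w_{fk}h_{kn},\qquad p_{fkn}=c_{fkn}\hat v_{fn}^{\beta-1},\qquad q_{fkn}=c_{fkn}v_{fn}\hat v_{fn}^{\beta-2}.
\]
Then $P_j=\theta_j\nabla_j^+$ and $Q_j=\theta_j\nabla_j^-$ are the sums of $p$ and $q$ over the triples $(f,k,n)$ that involve $\theta_j$. None of these quantities is affected by rescaling.

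\begin{lemma}\label{lem:bounds}
Along the run, $\hat v_{fn}$ is bounded above, and $r_j$ and $\rho_j$ are bounded away from zero. If $\beta\le1$, then $\hat v_{fn}$, $r_j$ and $\rho_j$ stay in a compact subset of $(0,\infty)$.
\end{lemma}

\begin{proof}
The divergence $d_\beta(x|y)$ tends to infinity as $y\to\infty$ if $\beta\ge0$, and as $y\to0$ if $\beta\le1$. Monotonicity thus gives the bounds on $\hat v_{fn}$, except for the upper bound in situation (c). Each $r_j$ is a weighted mean of ratios $v_{fn}/\hat v_{fn}$, so that bounds on $\hat v_{fn}$ give bounds on $r_j$. When $\beta<1$ we have $\psi_{r_j}(\rho_j)\ge0$, which implies
\[
\rho_j\le1+r_j/(1-\beta),\qquad \rho_j^{\beta-1}\le1+(1-\beta)/r_j .
\]
When $\beta\ge1$ we have $\rho_j=r_j^\gamma$. Hence bounds on $r_j$ give bounds on $\rho_j$.

In situation (c), the lower bound on $\hat v_f$ shows that $\rho_k$ is bounded above. Also $r_k\le\max\{v_f/(w_{fk}h_k):w_{fk}>0\}$, so that $\rho_k<1$ whenever $h_k$ exceeds a fixed threshold. Therefore $\hh$ is bounded, which provides the missing bound.
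\end{proof}

In the next lemma, primes denote values after the step, square roots are entrywise, and the norm is Euclidean.

\begin{lemma}\label{lem:descent}
The decrease $\Delta=C(\theta)-C(\theta')$ produced by a step satisfies
\[
\sum_{j\ \mathrm{updated}}\big(\sqrt{P_j}-\sqrt{Q_j}\big)^2+\big\|\sqrt{p'}-\sqrt p\big\|^2+\big\|\sqrt{q'}-\sqrt q\big\|^2\lesssim\Delta .
\]
\end{lemma}

\begin{proof}
By transposition and summation over columns, it suffices to treat the update of one column of $\HH$. We drop the index $n$. Let $\E_f$ denote the mean over $k$ with weights $c_{fk}/\hat v_f$, and put
\[
s_f=\E_f\rho=\hat v_f'/\hat v_f,\qquad a_f=\hat v_f^\beta,\qquad b_f=v_f\hat v_f^{\beta-1}.
\]
For any numbers $g_k$,
\begin{equation}\label{eq:swap}
\sum_fa_f\E_fg=\sum_kP_kg_k,\qquad\sum_fb_f\E_fg=\sum_kP_kr_kg_k,
\end{equation}
and by \eqref{eq:ident},
\begin{equation}\label{eq:delta}
\Delta=\sum_f\big[b_f\phi_{\beta-1}(s_f)-a_f\phi_\beta(s_f)\big].
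\end{equation}
We have $p'_{fk}=p_{fk}\rho_ks_f^{\beta-1}$ and $q'_{fk}=q_{fk}\rho_ks_f^{\beta-2}$. Since $(\sqrt t-1)^2\le t-1-\log t$, the three terms in the lemma are at most
\[
I_0=\sum_kP_k(\sqrt{r_k}-1)^2,\qquad I_1=\sum_fa_fM_f(\beta),\qquad I_2=\sum_fb_fM_f(\beta-1),
\]
where $M_f(\nu)=(s_f^\nu-1-\nu\log s_f)+(\log s_f-\E_f\log\rho)$.

\emph{Case 1: $\beta<1$.} Equations \eqref{eq:swap} and \eqref{eq:delta} give
\[
\Delta=\sum_kP_k\psi_{r_k}(\rho_k)+\sum_fb_f\big[\phi_{\beta-1}(s_f)-\E_f\phi_{\beta-1}(\rho)\big]+\sum_fa_f\big[s_f-1-\phi_\beta(s_f)\big].
\]
The first sum is nonnegative. By Lemma~\ref{lem:bounds}, $a_f$, $b_f$, $r_k$, $\rho_k$ and $s_f$ stay in a compact subinterval of $(0,\infty)$, on which $\phi_{\beta-1}$ and $\phi_\beta$ are strongly concave. Hence
\[
\Delta\gtrsim\sum_f\big[\E_f(\rho-s_f)^2+(s_f-1)^2\big]=\sum_f\E_f(\rho-1)^2 .
\]
Taylor's formula gives $M_f(\nu)\lesssim(s_f-1)^2+\E_f(\rho-s_f)^2$, and \eqref{eq:between} gives $|\sqrt{r_k}-1|\lesssim|\rho_k-1|$. Thus $I_0+I_1+I_2\lesssim\Delta$.

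\emph{Case 2: $\beta\ge1$.} Now \eqref{eq:swap} and \eqref{eq:delta} give
\begin{equation}\label{eq:three}
\Delta=\sum_kP_k\chi(\rho_k)+\sum_fb_fJ_f+\sum_fa_f\big[\E_f\phi_\beta(\rho)-\phi_\beta(s_f)\big],
\end{equation}
where
\[
\begin{array}{lll}
\chi(\rho)=d_\beta(\rho|1),&J_f=\phi_{\beta-1}(s_f)-\E_f\phi_{\beta-1}(\rho)&\text{if }1\le\beta\le2,\\[2pt]
\chi(\rho)=(\beta-1)\,d_\beta(1|\rho),&J_f=\phi_{\beta-1}(s_f)-s_f+1&\text{if }\beta>2.
\end{array}
\]
All the terms of \eqref{eq:three} are nonnegative. Jensen's inequality yields $M_f(\beta)\le\E_f[\rho^\beta-1-\beta\log\rho]$. Furthermore,
\[
M_f(\beta-1)\le
\begin{cases}
J_f+\E_f[\phi_{\beta-1}(\rho)-\log\rho]&\text{if }1\le\beta\le2,\\
(\beta-1)\big(J_f+\E_f[\rho-1-\log\rho]\big)&\text{if }\beta>2.
\end{cases}
\]
The first bound follows from $\log s_f\le\phi_{\beta-1}(s_f)$ and the second from $\log s_f\ge\E_f\log\rho$. Using \eqref{eq:swap} and $r_k=\rho_k^{1/\gamma}$, we obtain
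\[
I_0+I_1+I_2\lesssim\sum_fb_fJ_f+\sum_kP_k\,g(\rho_k)
\]
for a fixed continuous function $g$ that is $O((\rho-1)^2)$ at $1$ and $O(\rho^\beta)$ at infinity. The function $\chi$ vanishes only at $1$, satisfies $\chi''(1)>0$, and is at least a positive multiple of $\rho^\beta$ for large $\rho$. As $\rho_k$ is bounded away from zero, $g(\rho_k)\lesssim\chi(\rho_k)$. The result follows from \eqref{eq:three}.
\end{proof}

\subsection{Convergence to a KKT point}

We use the uniform Kurdyka-{\L}ojasiewicz inequality in the following form (\citealp{kur98}; \citealp{att10}; \citealp[Lemma~6]{bol14}). Let $\mathcal F$ be a $C^1$ function on an open subset of $\RR^d$, definable in an o-minimal structure, and equal to a constant $\mathcal F_*$ on a compact set $\Gamma$. Then there exist $\delta>0$ and a continuous concave function $\varphi\ge0$ on $[0,\delta)$, of class $C^1$ with $\varphi'>0$ on $(0,\delta)$, such that
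\begin{equation}\label{eq:KL}
\varphi'(\mathcal F(\xi)-\mathcal F_*)\,\|\nabla\mathcal F(\xi)\|\ge1
\end{equation}
whenever $\operatorname{dist}(\xi,\Gamma)<\delta$ and $0<\mathcal F(\xi)-\mathcal F_*<\delta$. Functions built from polynomials, real powers and logarithms are definable in the real exponential field, which is o-minimal \citep{wil96}.

\begin{theorem}[Convergence]\label{th:conv}
In situations \textup{(a)}, \textup{(b)} and \textup{(c)}, for all positive data and all positive initializations, the iterates converge to a KKT point.
\end{theorem}

\begin{proof}
Let $\theta^{(t)}$ be the iterate after $t$ steps, balanced in the factorization problem. In that problem,
\begin{equation}\label{eq:bal}
w_{fk}=m_k^{-1/2}\sum_nc_{fkn},\qquad h_{kn}=m_k^{-1/2}\sum_fc_{fkn},\qquad\text{where }m_k=\sum_{f,n}c_{fkn},
\end{equation}
so that $w_{fk},h_{kn}\le m_k^{1/2}$. By Lemma~\ref{lem:bounds}, $\theta^{(t)}$ is bounded in both problems. Let $C_t=C(\theta^{(t)})$, $C_\infty=\lim C_t$ and $\delta_t=(C_t-C_{t+1})^{1/2}$.

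\emph{Residual.} Let $S_t^2=\sum_j(\sqrt{P_j}-\sqrt{Q_j})^2$ at $\theta^{(t)}$, the sum running over all the coefficients of $\theta$. By Lemma~\ref{lem:descent}, the factor about to be updated contributes $O(\delta_t)$ to $S_t$. The other factor, if there is one, contributed $O(\delta_{t-1})$ to $S_{t-1}$. For its coefficients, $\sqrt{P_j}$ and $\sqrt{Q_j}$ are norms of disjoint subarrays of $\sqrt p$ and $\sqrt q$. By the triangle inequality and Lemma~\ref{lem:descent}, its contribution has changed by $O(\delta_{t-1})$ during the last step. Hence
\begin{equation}\label{eq:resid}
S_t\lesssim\delta_{t-1}+\delta_t .
\end{equation}

\emph{Summability of $\delta_t$.} Fix an even integer $\ell\ge2$, with $\ell(\beta-1)\ge2$ if $\beta>1$. Put $\xi_j=\theta_j^{1/\ell}$ and $\mathcal F(\xi)=C(\xi^{.\ell})$. This function is definable. If $\beta\le1$, it is smooth on the open set $\{\W\HH>0\}$, which contains the cluster points of $\xi^{(t)}$. If $\beta>1$, it is $C^1$ everywhere, because $\hat v_{fn}^{\beta-1}$ and $\hat v_{fn}^\beta$ are powers, with exponent at least $2$, of the $\ell$-norm of a polynomial map.

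Along the run, $p_{fkn}+q_{fkn}\lesssim c_{fkn}$ if $\beta\notin(1,2)$. If $\beta\in(1,2)$, then $p_{fkn}+q_{fkn}\lesssim c_{fkn}^{\beta-1}$, because $c_{fkn}\le\hat v_{fn}$. In both cases $P_j+Q_j\lesssim\xi_j^2$, so that
\[
\Big|\frac{\partial\mathcal F}{\partial\xi_j}\Big|=\frac{\ell\,|P_j-Q_j|}{\xi_j}\lesssim\big|\sqrt{P_j}-\sqrt{Q_j}\big|,
\qquad\text{and}\qquad\|\nabla\mathcal F(\xi^{(t)})\|\lesssim S_t .
\]
If $C_t=C_\infty$ for some $t$, then $\delta_t$ is eventually zero. Otherwise, apply \eqref{eq:KL} with $\Gamma$ the set of cluster points of $\xi^{(t)}$, and put $\varphi_t=\varphi(C_t-C_\infty)$. Concavity of $\varphi$ and \eqref{eq:resid} give, for some constant $c$ and all large $t$,
\[
\delta_t^2\le c\,(\delta_{t-1}+\delta_t)(\varphi_t-\varphi_{t+1}),
\qquad\text{hence}\qquad
\delta_t\le\tfrac14(\delta_{t-1}+\delta_t)+c\,(\varphi_t-\varphi_{t+1}).
\]
Summing over $t$ shows that $\sum_t\delta_t<\infty$.

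\emph{Existence of the limit.} By Lemma~\ref{lem:descent}, $p$ and $q$ converge. So does $\hat v_{fn}$, because $\sum_kp_{fkn}=\hat v_{fn}^\beta$ and $\sum_kq_{fkn}=v_{fn}\hat v_{fn}^{\beta-1}$. If its limit is positive, then $c_{fkn}=p_{fkn}\hat v_{fn}^{1-\beta}$ converges. Otherwise $c_{fkn}\to0$. It follows that $\theta^{(t)}$ has a limit $\theta^\infty$, by \eqref{eq:bal} in the factorization problem and because no column of $\W$ is zero in the regression problem.

\emph{KKT conditions.} Say that component $k$ \emph{survives} if $\lim m_k>0$. In the regression problem, all components survive by convention. We claim that
\begin{equation}\label{eq:claim}
\liminf r_j\le1\quad\text{for every coefficient $\theta_j$ of a surviving component.}
\end{equation}
By symmetry, take $\theta_j=h_{kn}$. The positive bounded quantity $\sum_fc_{fkn}$ is multiplied by $\rho_j$ at each update of $\HH$, and by $m_k'/m_k\to1$ at each update of $\W$. If $\liminf r_j>1$, it would grow geometrically by \eqref{eq:between}. This proves \eqref{eq:claim}.

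Next we check that $\nabla^+$ and $\nabla^-$ are continuous at $\theta^\infty$. This is clear unless $1<\beta<2$ and $\hat v_{fn}\to0$ for some $f,n$. Suppose that this happens. Then $w_{fk}$ has a positive limit for some $k$. In the regression problem this holds by assumption. In the factorization problem, row $f$ of $\W\HH$ would otherwise tend to zero. The updates of $\W$ would then multiply the entries of this row by factors tending to infinity, while those of $\HH$ multiply them by factors bounded away from zero, which is absurd. So component $k$ survives. For $\theta_j=h_{kn}$ we have $\nabla_j^-\ge w_{fk}v_{fn}\hat v_{fn}^{\beta-2}\to\infty$, whereas $\nabla_j^+$ is bounded. This contradicts \eqref{eq:claim}.

Finally, $S_t\to0$ gives $\theta_j^\infty\nabla_jC(\theta^\infty)=\lim(P_j-Q_j)=0$. For a surviving component, \eqref{eq:claim} rules out $\nabla_jC(\theta^\infty)<0$. For any other component, the column of $\W$ and the row of $\HH$ both vanish in the limit, and so do the corresponding derivatives.
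\end{proof}

\paragraph{Connections with other works} The decompositions of $\Delta$ in Lemma~\ref{lem:descent} keep the two remainders that are dropped when the auxiliary function of \citet{cao99} and \citet{fev11} is formed. For the heuristic IS update and for ME, these remainders account for all of the decrease. The summation argument based on \eqref{eq:KL} is standard \citep{att10,bol14}. Writing nonnegative variables as squares is also a known device; see \citet{ouy24} for its use with \eqref{eq:KL}. The growth argument for \eqref{eq:claim} is classical for multiplicative algorithms; see, e.g., \citet{chi12}.

\section{Oscillations with a fixed dictionary}\label{sec:osc}

From now on $\beta\notin[0,2]$, and only the heuristic algorithm is considered. We first enlarge the class of regression problems, then pass to a piecewise affine limit, and finally construct cycles in that limit.

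\subsection{Definition of a trap}

\begin{definition}[Trap]
Let $\Phi$ be a continuous map of $(0,\infty)^K$ into itself and let $C$ be a continuous function on $(0,\infty)^K$. A \emph{trap} is a nonempty compact box $\mathcal B\subset(0,\infty)^K$ such that
\begin{itemize}
\item $\Phi^T(\mathcal B)$ lies in the interior of $\mathcal B$ for some integer $T\ge1$, where $\Phi^T$ is the $T$-th iterate;
\item $C(\Phi(\hh))<C(\hh)$ for all $\hh\in\mathcal B$.
\end{itemize}
\end{definition}

An orbit that starts in a trap stays in the compact set $\bigcup_{i<T}\Phi^i(\mathcal B)$. Its criterion is bounded and drops by at least a fixed positive amount once every $T$ iterations, so it has no limit. The set $\bigcup_{i<T}\Phi^i(\mathcal B)$ contains no fixed point of $\Phi$, since such a point would belong to $\Phi^T(\mathcal B)\subset\mathcal B$. By Brouwer's theorem it does contain a periodic orbit. By compactness, a trap persists under small perturbations of $\Phi$ and $C$, in the sense of uniform convergence on compact sets.

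We call \emph{model} a pair of functions
\[
A(\hh)=\langle\ve a,\hh\rangle+\frac1\beta\sum_ia_i\langle\ve l_i,\hh\rangle^\beta,\qquad
B(\hh)=\langle\ve b,\hh\rangle+\frac1{\beta-1}\sum_ib_i\langle\ve l_i,\hh\rangle^{\beta-1},
\]
whose partial derivatives are all positive on the open orthant. Here the sums are finite, the vectors $\ve l_i$ are nonnegative and nonzero, and the \emph{weights} (the scalars $a_i,b_i$ and the entries of $\ve a,\ve b$) are nonnegative. The criterion of the model is $C=A-B$ and its update is $\Phi(\hh)=\hh.\nabla B(\hh)/\nabla A(\hh)$.

\begin{lemma}\label{lem:real}
If a model in $K_0$ variables has a trap, then for every $K>K_0$ there is a regression problem in $K$ variables, with $\W>0$ and $\vv>0$, for which the heuristic update has a trap.
\end{lemma}

\begin{proof}
Replace the two linear terms by
\[
\frac{(1+s\langle\ve a,\hh\rangle)^\beta}{s\beta}\qquad\text{and}\qquad\frac{(1+s\langle\ve b,\hh\rangle)^{\beta-1}}{s(\beta-1)} .
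\]
Up to additive constants, these tend to the linear terms as $s\to0$, locally uniformly and together with their gradients. Fix $s>0$ so small that the trap $\mathcal B$ persists.

Next introduce $K-K_0$ new variables $g_1,g_2,\dots$, and replace the constant $1$ in both expressions by $g_1$. Call the resulting criterion $C_0(\ve g,\hh)$. Add $M\sum_kg_k^\beta/\beta$ to $A$ and $M\sum_kg_k^{\beta-1}/(\beta-1)$ to $B$. Then $\ve g$ is updated to $\ve 1+O(1/M)$, locally uniformly. The update of $\hh$ does not depend on $M$, and it is the previous one when $g_1=1$.

For small $\delta>0$, the box $[1-\delta,1+\delta]^{K-K_0}\times\mathcal B$ is therefore a trap for $C_0$ and the limiting update ($M=\infty$). Up to a constant, the true criterion is $C_0+M\sum_kd_\beta(1|g_k)$. The added term is nonnegative before an update and $O(1/M)$ after it. So the box is a trap for large finite $M$.

We now have a model without linear terms. After a small perturbation, all the $a_i$, $b_i$ and entries of $\ve l_i$ are positive. Let row $i$ of $\W$ be $a_i^{1/\beta}\ve l_i^T$ and let $v_i=b_ia_i^{(1-\beta)/\beta}$. Then $\nabla^+=\nabla A$ and $\nabla^-=\nabla B$, and $D(\vv|\W\hh)$ differs from $A-B$ by a constant.
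\end{proof}

\subsection{Piecewise affine limit}

Consider a model in which the $\ve l_i$ are fixed and each nonzero weight is a fixed real power of a parameter $\tau$. Put $h_k=\tau^{u_k}$. Since $\log_\tau\sum_i\tau^{e_i}=\max_ie_i+O(1/\log\tau)$, the update of $\uu$ converges uniformly, as $\tau\to\infty$, to a continuous piecewise affine map $\Psi$.

Likewise, each term of $A-B$ has absolute value $\tau^{e(\uu)+o(1)}$, uniformly in $\uu$, for a continuous function $e$ that we call its \emph{order}. Each monomial of the linear parts counts as one term. A point $\uu^*$ of period $T$ for $\Psi$ is \emph{attracting} if $\Psi^{jT}\to\uu^*$ as $j\to\infty$, uniformly near $\uu^*$. By continuity, the other points of its cycle are then attracting too.

\begin{lemma}\label{lem:trop}
Let $\uu^*$ be an attracting periodic point of $\Psi$. Suppose that the order at $\uu^*$ of one positive term of $A-B$ exceeds the orders of all other terms at $\uu^*$ and of all terms at $\Psi(\uu^*)$. Then the model has a trap for all large $\tau$.
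\end{lemma}

\begin{proof}
Take a small closed cube centered at $\uu^*$. Some iterate of $\Psi$ maps it into its interior, and the inequalities between orders hold on it with a uniform margin. For large $\tau$, both properties remain true with the exact update in place of $\Psi$. The dominant term then forces $C(\hh)>C(\Phi(\hh))$. The image of the cube under $\uu\mapsto\hh$ is a trap.
\end{proof}

\subsection{An attracting cycle for $2<\beta\le3$}\label{sec:cycle}

In this range, a cycle cannot be obtained by making a nondegenerate interior minimum unstable. Indeed, let $\mathcal H\succ0$ be the Hessian of a regression problem at such a minimum and let $\ve D=\operatorname{diag}(\nabla_k^+/h_k)$. Differentiation and the Cauchy-Schwarz inequality give
\[
\mathcal H\prec(\beta-1)\,\W^T\operatorname{diag}(\hat v_f^{\beta-2})\,\W\preceq(\beta-1)\,\ve D .
\]
The Jacobian $\ve I-\ve D^{-1}\mathcal H$ of the update thus has its eigenvalues in $(2-\beta,1)\subset(-1,1)$. See \citet{bad10} for stability analyses of this kind.

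Set
\[
\eps=\beta-2\in(0,1],\qquad\mu=\beta-1=1+\eps,\qquad\alpha=\eps/\beta .
\]
For parameters $R$ and $\kappa$ to be chosen, consider the model
\begin{equation}\label{eq:model}
\begin{aligned}
A&=\tau^{\eps R+\mu}h_1+h_2+\frac1\beta\Big[\tau^{-\alpha-R}h_1^\beta+(h_2+h_3)^\beta\Big],\\
B&=\tau^{\eps R}h_1+h_3+\frac1\mu\Big[\tau^{-\alpha}(h_1+h_2)^\mu+\tau^{-\kappa}(h_1+h_3)^\mu+h_3^\mu\Big].
\end{aligned}
\end{equation}
With $\uu=(x,y,z)$ and $a\vee b=\max(a,b)$, the limit map $\Psi$ is
\begin{align}
x'&=x+\max\{\eps R,\ \eps(x\vee y)-\alpha,\ \eps(x\vee z)-\kappa\}-\max\{\eps R+\mu,\ \mu x-\alpha-R\},\label{eq:x}\\
y'&=y+\eps(x\vee y)-\alpha-\mu\max\{0,y,z\},\label{eq:y}\\
z'&=z+\max\{0,\ \eps z,\ \eps(x\vee z)-\kappa\}-\mu(y\vee z).\label{eq:z}
\end{align}
The cycle works as follows. The variable $x$ is a clock that runs down at constant speed. While it is positive, it raises $y$ above zero, and $y$ pushes $z$ far down. Once $x$ is negative, $y$ falls faster and faster, so that $z$ comes back at high speed and overshoots. The overshoot rewinds the clock. It is only a fraction of order $\eps$ of the speed of $z$, but a long enough cycle makes it large enough.

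\begin{lemma}\label{lem:cycle}
For $2<\beta\le3$, one can choose $R$ and $\kappa$ so that the model \eqref{eq:model} satisfies the assumptions of Lemma~\ref{lem:trop}.
\end{lemma}

\begin{proof}
\emph{Choice of the parameters.} Define
\[
\omega_1=\alpha,\qquad\omega_{t+1}=\omega_t+\alpha+\eps\min(\mu t,\omega_t),\qquad\sigma_j=\mu\sum_{i=0}^{j-1}(\alpha+\eps i).
\]
The increments of $\omega_t$ tend to infinity, so $t=o(\omega_t)$. Also $\omega_{t+1}\le\beta\omega_t$. Let $m$ be a large integer. All asymptotic notation in this proof refers to $m\to\infty$ with $\beta$ fixed.

Let $L$ be the smallest positive even integer such that
\[
Z:=\sigma_L-\mu\sum_{t=1}^{m-1}\omega_t\ \ge\ \omega_m/2 .
\]
Since $\sigma_j$ grows quadratically, $L=O(\sqrt{m\omega_m})=o(\omega_m)$. Since $\sigma_L-\sigma_{L-2}=O(L)$, we have $Z=\omega_m/2+o(\omega_m)$. For $j\ge L$ put
\[
Y_j=\alpha+\eps(L-1)-\sum_{i=L}^j(\eps\mu i-\alpha),\qquad
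X_j=\frac{Y_j+\omega_{m+2}+\mu\eps Z+\alpha}{\eps}.
\]
Both sequences decrease to $-\infty$. We have $Y_L=2\alpha-\eps-\eps^2L<0$, and $X_L\ge\mu L+2$ for large $m$. Let $n\ge L$ be the largest integer with $X_n\ge\mu n+2$, and set
\[
R=\mu n,\qquad X=X_n,\qquad\kappa=\eps^2Z-X-\eps R-\mu(m+2).
\]
By maximality, $X<X_{n+1}+\mu(n+1)<2\mu(n+1)+2$. From $X_n>0$ we get $\sum_{i=L}^n(\eps\mu i-\alpha)=O(\omega_m)$, so that $(n-L)^2=O(\omega_m)$. Hence $n$, $R$ and $X$ are $o(\omega_m)$, and $\kappa=\eps^2\omega_m/2+o(\omega_m)$. For large $m$ we therefore have
\begin{equation}\label{eq:par}
0<Z<\omega_m,\qquad X\ge R+2,\qquad\kappa>\eps X>\alpha .
\end{equation}

\emph{The cycle.} Consider the following $T=n+m+3$ points $\uu_t$, for $-n\le t\le m+2$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
t&x_t&y_t&z_t\\\hline
-n\le t\le-L&-\mu t&Y_{-t}&0\\
-L<t\le0&-\mu t&\alpha-\eps t&\sigma_{1-t}-\sigma_L\\
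1\le t\le m&-\mu t&-\omega_t&-Z-\mu\sum_{s=t}^{m-1}\omega_s\\
m+1&-\mu(m+1)&-\omega_{m+1}&\eps Z\\
m+2&X&-\omega_{m+2}-\mu\eps Z&0
\end{array}
\]
We check that $\Psi(\uu_t)=\uu_{t+1}$, with $\uu_{m+3}=\uu_{-n}$.

First consider \eqref{eq:x}. For $-n\le t\le m$ we have $x_t,y_t,z_t\le R$. Both maxima are then attained only by their first entries, and $x'=x-\mu$. At $t=m+1$ we have $\eps z_t-\kappa=X+\eps R+\mu(m+2)>\eps R$ and $x_t,y_t<0<z_t$, so
\[
x'=x+\eps z-\kappa-\eps R-\mu ,
\]
which equals $X$ at $\uu_{m+1}$. At $t=m+2$, \eqref{eq:par} shows that both maxima are attained only by their second entries, and $x'=R=x_{-n}$. Each of these formulas holds in a neighborhood of the point concerned.

Since $x_t\le X$ and $\kappa>\eps X$, the entry $\eps(x\vee z)-\kappa$ in \eqref{eq:z} is inactive near every $\uu_t$. Equations \eqref{eq:y} and \eqref{eq:z} then reduce to the following.
\[
\renewcommand{\arraystretch}{1.3}
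\begin{array}{c|c|c|c}
t&\text{relations at }\uu_t&y'&z'\\\hline
-n\le t\le-L\ \text{ or }\ t=m+2&y<z=0<x&y+\eps x-\alpha&0\\
-L<t<0&z\le0<y<x&\eps x-\eps y-\alpha&z-\mu y\\
0&z<x=0<y&-\alpha&z-\mu y\\
1\le t<m&z<y<0&y+\eps(x\vee y)-\alpha&z-\mu y\\
m&y<z<0&y+\eps(x\vee y)-\alpha&-\eps z\\
m+1&y<0<z&y+\eps(x\vee y)-\alpha-\mu z&0
\end{array}
\]
The relations are read off the first table, using $x_t-y_t=-t-\alpha$ in the second row and $0<Z<\omega_m$ in the last three rows. In the second row, $\beta\alpha=\eps$ gives $\eps x_t-\eps y_t-\alpha=\alpha-\eps(t+1)$. At $t=0$ we get $z'=-\sigma_L$, which is $z_1$ by the definition of $Z$. At $t=m+2$ we get $y'=Y_n$ by the definition of $X$. The remaining transitions are the recurrences satisfied by $Y_j$, $\sigma_j$ and $\omega_t$.

\emph{Attraction.} Start near $\uu_1$ and follow one period. At $t=m+2$ the first coordinate is sent exactly to $R$, after which it decreases by $\mu$ at each iteration. At $t=0$ the second coordinate is sent exactly to $-\alpha$. Hence $\Psi^T$ maps a neighborhood of $\uu_1$ into the line $\uu_1+\RR\,(0,0,1)$.

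Now start at $\uu_1+(0,0,\zeta)$ with $\zeta$ small. By the formulas above, the deviation from the cycle is as follows, with $e=(\mu\eps-\eps^3)\zeta$:
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
1\le t\le m&t=m+1&t=m+2&-n\le t\le-L+1\\\hline
(0,0,\zeta)&(0,0,-\eps\zeta)&(-\eps^2\zeta,\ \mu\eps\zeta,\ 0)&(0,e,0)
\end{array}
\]
Possible ties in the maxima play no role here: the deviation of $z$ is zero whenever $z_t=0$, and those of $x$ and $y$ are zero for $1\le t\le m+1$. At time $-L+1+i$, for $0\le i<L$, the deviation of $y$ is $(-\eps)^ie$. Since $L$ is even, the deviation of $z$ on returning to $t=1$ is
\[
-\mu\sum_{i=0}^{L-1}(-\eps)^ie=-(1-\eps^L)(\mu\eps-\eps^3)\,\zeta .
\]
We have $0\le1-\eps^L<1$ and $\mu\eps-\eps^3=1-(1-\eps)(1-\eps^2)\in(0,1]$. So $\Psi^T$ contracts the line near $\uu_1$, and the cycle is attracting.

\emph{Orders.} Take $\uu^*=\uu_{m+1}$. The positive term $(h_2+h_3)^\beta/\beta$ has order $\beta\eps Z$ there. Every other term at $\uu_{m+1}$, and every term at $\uu_{m+2}$, has order at most $\max\{\mu\eps Z,\,O(n)\}$. This is less than $\beta\eps Z$ for large $m$, because $n=o(Z)$.
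\end{proof}

\subsection{Nonconvergence for all $\beta\notin[0,2]$}

\begin{theorem}[Oscillations in regression]\label{th:reg}
Let $\beta\notin[0,2]$ and $K\ge4$. There are positive $\W$ and $\vv$ for which the heuristic update in $K$ variables has a trap. Consequently, on a nonempty open set of positive triples $(\W,\vv,\hh^{(0)})$, the criterion values have no limit and no cluster point of the iterates is a KKT point. If $\beta\notin[0,3]$, the same holds for every $K\ge2$.
\end{theorem}

\begin{proof}
Traps persist under perturbation of $\W$ and $\vv$, and positive KKT points are fixed points. By Lemmas~\ref{lem:real} and~\ref{lem:trop}, it is thus enough to give a model that satisfies the assumptions of Lemma~\ref{lem:trop}, in one variable if $\beta\notin[0,3]$ and in three variables otherwise.

\emph{Case 1: $\beta<0$.} Take $A=\tau h+h^\beta/\beta$ and $B=h^{\beta-1}/(\beta-1)$. Then $\Psi(u)=-\max\{0,1+(1-\beta)u\}$. This map exchanges $-1$ and $0$ and is constant near $u^*=-1$, so the cycle is attracting. The three terms have orders $0,-\beta,1-\beta$ at $-1$, and $1,0,0$ at $0$. The largest order belongs to the positive term $-B$ at $u^*$.

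\emph{Case 2: $2<\beta\le3$.} This is Lemma~\ref{lem:cycle}.

\emph{Case 3: $\beta>3$.} Take $A=h^\beta/\beta$ and $B=\tau h+h^{\beta-1}/(\beta-1)$. Then $\Psi(u)=\max\{0,1-(\beta-2)u\}$ exchanges $1$ and $0$ and is constant near $u^*=1$. The orders are $\beta,2,\beta-1$ at $1$, and $0,1,0$ at $0$. The largest belongs to the positive term $A$ at $u^*$.
\end{proof}

\paragraph{Connections with other works} The passage from sums to maxima is the tropical, or ultradiscrete, limit; see, e.g., \citet{tok96}. Cases 1 and 3 rest on the two-cycles of steep decreasing maps, which are familiar from population models. Examples of nonconvergence are also known for the related multiplicative algorithm of optimal experimental design; see \citet{yu10} and the references there.

\section{Oscillations of the alternating algorithm}\label{sec:alt}

When $\W$ is free, it could drift away from the dictionary of Theorem~\ref{th:reg} and end the oscillations. We prevent this by adding data that hold it in place.

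Let $K\ge3$. Let $\U$ be the $K\times K(K-1)$ matrix with columns $\ve 1-\ve e_k+\ve e_l$, for $k\ne l$, where the $\ve e_k$ are the canonical basis vectors. Let $\Lam$ be the indicator matrix of the zeros of $\U$. For each $k$, the columns of $\U$ that vanish in position $k$ span $\ve e_k^\perp$. Hence $\U$ has rank $K$. Moreover $\U^T\U$ has positive entries, and $\Lam\U^T=K(\ve 1\ve 1^T-\ve I)$ is symmetric.

Given a positive matrix $\W_\circ$ with $K$ columns and a number $\sigma>0$, put
\[
\W_*=\begin{bmatrix}\sigma\U^T\\\W_\circ\end{bmatrix},\qquad\theta_*=(\W_*,\U),\qquad\hat\V=\W_*\U>0 .
\]
Let $\mathcal Z$ index the zero coefficients of $\theta_*$. Let $\Sigma$ be the affine space of pairs $(\W,\HH)$ in which $\W$ has the same column sums as $\W_*$. By the \emph{normalized iteration} we mean the updates \eqref{eq:heur} followed by the rescaling that restores these column sums.

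\begin{lemma}\label{lem:anchor}
There is a positive data matrix $\V_*$ with the following properties.
\begin{itemize}
\item[(i)] The derivative $\nabla_jC(\theta_*)$ is positive for $j\in\mathcal Z$ and zero for $j\notin\mathcal Z$.
\item[(ii)] The normalized iteration $\mathcal A$ is smooth near $\theta_*$ in $\Sigma$ and fixes $\theta_*$, and its Jacobian at $\theta_*$ has spectral radius less than $1$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\U^+$ be a right inverse of $\U$. The matrix
\[
\ve G_0=\U^+\Lam+(\U^+\Lam)^T-\U^+\Lam\U^T(\U^+)^T
\]
is symmetric and satisfies $\U\ve G_0=\Lam$. Let $\ve G$ be $\sigma^{-1}\ve G_0$, completed by zero rows to the size of $\hat\V$. For small $\lambda\ge0$, the matrix $\V_\lambda=\hat\V-\lambda\,\hat\V^{.(2-\beta)}.\ve G$ is positive. With these data, the gradients at $\theta_*$ are
\[
\nabla_\HH C=\lambda\W_*^T\ve G=\lambda\Lam,\qquad
\nabla_\W C=\lambda\ve G\U^T=\frac\lambda\sigma\begin{bmatrix}\Lam^T\\\ve 0\end{bmatrix}.
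\]
This proves (i) for $\lambda>0$ and shows that $\theta_*$ is fixed. Since $\hat\V>0$ and all the $\nabla_j^+$ are positive at $\theta_*$, the normalized iteration is smooth in $(\theta,\lambda)$ near $(\theta_*,0)$.

For $j\in\mathcal Z$, the iteration multiplies $\theta_j$ by a smooth factor whose value at $\theta_*$ is $r_j$, and $0<r_j<1$ when $\lambda>0$. The Jacobian is thus block triangular. It remains to study its restriction to the space $E$ of directions that are tangent to $\Sigma$ and vanish on $\mathcal Z$. By continuity, it suffices to show that this restriction has spectral radius less than $1$ for $\lambda=0$.

For $\lambda=0$ the gradient vanishes at $\theta_*$, and the Hessian $\mathcal H$ has the quadratic form
\[
\mathcal Q(\dot\theta)=\sum_{f,n}\hat v_{fn}^{\beta-2}\,[\dot\W\U+\W_*\dot\HH]_{fn}^2 .
\]
Since $\W_*$ and $\U$ have rank $K$, $\mathcal Q(\dot\theta)=0$ means that $\dot\theta=(-\W_*\ve S,\ve S\U)$ for some matrix $\ve S$. If $\dot\theta$ also vanishes on $\mathcal Z$, then row $k$ of $\ve S$ is orthogonal to $\ve e_k^\perp$, so $\ve S$ is diagonal. If moreover $\dot\theta$ is tangent to $\Sigma$, then $\ve S=0$. Hence $\mathcal Q$ is positive definite on $E$.

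Let $\dot\theta$ vanish on $\mathcal Z$, and put $D_j=\nabla_j^+/\theta_{*j}$ for $j\notin\mathcal Z$. The linearized update of one factor adds to $\dot\theta$ a vector $\eta$, with $\eta_j=-[\mathcal H\dot\theta]_j/D_j$ for the updated coefficients outside $\mathcal Z$ and $\eta_j=0$ otherwise. The Cauchy-Schwarz inequality gives $\mathcal Q(\eta)\le\sum_jD_j\eta_j^2$, so
\[
\mathcal Q(\dot\theta+\eta)=\mathcal Q(\dot\theta)-2\sum_jD_j\eta_j^2+\mathcal Q(\eta)\le\mathcal Q(\dot\theta)-\sum_jD_j\eta_j^2 .
\]
The linearized rescaling does not change $\mathcal Q$. A linearized iteration therefore decreases $\mathcal Q$ strictly, unless $\eta=0$ in both steps. In that case $\mathcal H\dot\theta$ vanishes outside $\mathcal Z$, and $\mathcal Q(\dot\theta)=0$. The Jacobian is thus a strict contraction of $E$ for the norm $\sqrt{\mathcal Q}$. We take $\V_*=\V_\lambda$ with $\lambda>0$ small.
\end{proof}

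\begin{theorem}[Oscillations in factorization]\label{th:alt}
Let $\beta\notin[0,2]$ and $K\ge4$. For suitable $F$ and $N$, there is a nonempty open set of positive triples $(\V,\W^{(0)},\HH^{(0)})$ on which the criterion values produced by \eqref{eq:heur} have no limit and no cluster point of the iterates is a KKT point.
\end{theorem}

\begin{proof}
Take $\W_\circ$, $\vv_\circ$ and a trap $\mathcal B$ from Theorem~\ref{th:reg}, with return time $T$. Form $\W_*$ as above, and let $\vv_*$ be $\sigma\ve 1$ stacked over $\vv_\circ$. The new rows add $\sigma^\beta$ times fixed functions to the criterion and to $\nabla^\pm$. Choose $\sigma$ with $\sigma^\beta$ so small that $\mathcal B$ is a trap for the update $\Phi$ of the regression problem $(\W_*,\vv_*)$. Let $\mathcal K\subset(0,\infty)^K$ be a compact neighborhood of $\bigcup_{i<T}\Phi^i(\mathcal B)$.

Take $\V_*$ from Lemma~\ref{lem:anchor}. There are a norm and a constant $c<1$ such that, near $\theta_*$,
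\[
\|\mathcal A(\theta)-\theta_*\|\le c\,\|\theta-\theta_*\|,
\]
and such that $\mathcal A$ multiplies each coefficient in $\mathcal Z$ by a factor in $(0,c]$. Let $\mathcal O$ be the set of nonnegative points of $\Sigma$ at distance at most $\delta$ from $\theta_*$.

Now append one column. Let $\V=[\V_*,\ s\vv_*]$, and write $\HH=[\HH_0,\ s\hh]$, $\theta=(\W,\HH_0)$ and $\nu=s^\beta$. As $\beta\ne0$, we can make $\nu$ arbitrarily small by the choice of $s>0$. The criterion is
\[
C_0(\theta)+\nu\,D(\vv_*|\W\hh),\qquad\text{where }C_0(\theta)=D(\V_*|\W\HH_0).
\]
The new column adds $O(\nu)$ to the numerators and denominators of the update of $\W$. The update of $\hh$ given $\W$ does not depend on $s$. On $\mathcal O\times\mathcal K$, the normalized iteration therefore has the form
\[
(\theta,\hh)\mapsto\big(\mathcal A(\theta)+O(\nu),\ \Phi(\hh)+O(\delta+\nu)\big).
\]
Fix $\delta$ small, and then take $\nu$ small. An orbit that starts in $\mathcal O\times\mathcal B$ stays in $\mathcal O\times\mathcal K$ and returns to $\mathcal O\times\mathcal B$ every $T$ iterations. In the iteration that follows each return, $D(\vv_*|\W\hh)$ drops by at least a constant $c_1>0$ that does not depend on $\nu$.

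The contraction gives $\limsup\|\theta-\theta_*\|=O(\nu)$ along the orbit. The coefficients in $\mathcal Z$ are multiplied by at most $c+O(\nu)<1$ at each iteration, so they tend to zero. Since $\nabla C_0(\theta_*)$ is supported on $\mathcal Z$, Taylor's formula yields
\[
\limsup|C_0(\theta)-C_0(\theta_*)|=O(\nu^2).
\]
For small $\nu$, the full criterion thus drops by at least $c_1\nu/2$ infinitely often. Being bounded, it has no limit.

Balancing is continuous on $\mathcal O\times\mathcal K$, so every cluster point of the balanced iterates is a rescaling of a cluster point of the normalized ones. If the latter were a KKT point, it would be fixed by the normalized iteration. By continuity it would then be a cluster point along the multiples of $T$, which contradicts the drop by $c_1$.

Changing $\V_*$ and $\vv_*$ by less than $\nu^2$ alters the update factors and the criterion by $O(\nu^2)$, and so preserves these estimates. Finally, the positive initializations whose normalization lies in $\mathcal O\times\mathcal B$ contain a nonempty open set.
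\end{proof}

\paragraph{Connections with other works} Making a factorization locally unique through the zeros of its factors is the idea behind the rigidity theory of \citet{kro21}. Lemma~\ref{lem:anchor} adds a small residual that makes those zeros attracting. The diagonal bound on $\mathcal Q$ in its proof is a weighted form of the one used by \citet{lee01}.

\section{Conclusions}\label{sec:conc}

The interval $[0,2]$, on which \citet{fev11} established monotonicity, is exactly the set of values of $\beta$ for which the heuristic algorithm always converges on positive data. More precisely:
\begin{itemize}
\item For $0\le\beta\le2$, the iterates converge to a KKT point from every positive initialization, with no floor, penalty or nondegeneracy assumption.
\item For every other $\beta$ and every rank $K\ge4$, the algorithm oscillates on an open set of data and initializations, whether or not the dictionary is updated.
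\item The MM algorithm converges for all $\beta\ge0$, and for all real $\beta$ when the dictionary is fixed. In these cases its exponent $\gamma$ removes the oscillations.
\end{itemize}

Some questions remain. Theorem~\ref{th:conv} does not cover data with zero entries. For the alternating MM and ME algorithms with $\beta<0$, its proof applies to runs along which $\W\HH$ is bounded, and we have not shown that every run has this property. Our oscillating examples are obtained by taking limits and involve very unequal scales, so they say little about how often oscillations occur on practical data. Finally, for $\beta>2$ it would be useful to know whether some exponent strictly between $1/(\beta-1)$ and $1$ still guarantees convergence.

\end{document}
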